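# A Simpler FPTAS for Flows over Time with Aggregate Arc Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate arc capacity limits the amount of flow that may enter an arc within any time window of a given length. For feasible transshipment instances with such capacities and with storage at vertices, Dressler and Skutella showed how to meet all demands in polynomial time while exceeding both the time horizon and the capacities by a factor of at most $1+\varepsilon$. We give a short proof of their theorem. It solves a linear programming relaxation and schedules the paths of the solution by an explicit formula. The proof also yields more: only the time horizon is exceeded, and all capacities are obeyed exactly.

**Key words:** flow over time, aggregate capacity, linear programming relaxation, approximation scheme

## 1 Introduction

Flows over time, which go back to Ford and Fulkerson [5], describe transport through a network whose arcs take time to traverse. In the classical model, a capacity bounds the rate at which an arc may be entered. Some resources are better described by a bound on an amount, such as the load that a bridge can carry. The *aggregate capacities* of Dressler and Skutella [3] cover both situations: an arc $a$ admits at most $u_a$ units of flow in each time window of length $\ell_a$. We consider the DYNAMIC TRANSSHIPMENT PROBLEM in this model, where given supplies have to reach given demands by a time $T$.

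**Related Work.** Melkonian [7] introduced the case in which each window is as long as the transit time of its arc, and showed that it is weakly NP-complete. For classical capacities, Fleischer and Skutella [4] obtained a fully polynomial time approximation scheme (FPTAS) from time-expanded networks with few layers. Dressler and Skutella [3, Theorem 1] extended this to aggregate capacities. Given a feasible instance, their algorithm finds a flow with time horizon $(1+\varepsilon)T$ that obeys the capacities $(1+\varepsilon)u$. We know of no other proof of this result.

Their algorithm searches among step functions in a network with transit times rounded up. The analysis must therefore show that finitely many constraints certify such a flow, and that a suitable one exists. For the latter, an unknown feasible flow is discretized into unit steps and decomposed into paths over time. These are rounded recursively, smoothed, and compared with the original flow through a double integral.

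**Our Contribution.** We reprove the theorem of [3] in the same model, that is, with storage at vertices, and without enlarging any capacity. Our linear program is a *relaxation*, so its feasibility follows by integrating a feasible flow (Section 2). We then schedule the paths of its solution directly in the given network, on a clock that runs slightly slower (Section 3). Slowing the clock lengthens every capacity window, and this reduces the capacity analysis to counting windows.

No discretization into unit steps, finite test for capacities, recursive rounding, or separate treatment of small $T$ is needed. We use only two outside facts: linear programs are solvable in polynomial time, and static flows decompose into paths and cycles. The price is a larger linear program, with $O(|V|/\varepsilon^3)$ time layers in place of the $O(|V|/\varepsilon^2)$ of [3].

Several ingredients are borrowed. Coarse time expansion, delaying and smoothing flow along simple paths, and rescaling time all appear in [4]. Smoothing over a single interval is taken from [3]. Rounding transit times down is a familiar way to obtain a relaxation, see for example [2], and the bound in (1) below is the staircase curve of network calculus [6]. What we add is the relaxation (1) for this problem and the observation that a slower clock rounds it with no loss in capacity.

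## 2 Aggregate Arc Capacities

We use the model of [3]. Let $G=(V,A)$ be a directed graph with $n$ vertices. An arc $a$ has a transit time $\tau_a\ge 0$, a capacity $u_a>0$, and a window length $\ell_a\ge0$. There are disjoint sets of sources and sinks, together called *terminals*. No arc enters a source or leaves a sink. The demand $d_v$ is non-positive at sources, non-negative at sinks, and zero elsewhere. We write $A_{\rm in}(v)$ and $A_{\rm out}(v)$ for the arcs that enter and leave $v$.

Consider integrable inflow rates $f(a,\cdot)\ge0$ that vanish at negative times, and put

$$F_a(t):=\int_{-\infty}^t f(a,\theta)\,d\theta,\qquad \mathrm{ex}_f(v,t):=\sum_{a\in A_{\rm in}(v)}F_a(t-\tau_a)-\sum_{a\in A_{\rm out}(v)}F_a(t).$$

We call $f$ a *flow over time* if $\mathrm{ex}_f(v,t)\ge0$ for all non-terminals $v$ and all $t$. Thus flow may wait at vertices. The flow has *time horizon* $T$ and *satisfies* $d$ if $f(a,t)=0$ for $t>T-\tau_a$ and $\mathrm{ex}_f(v,T)=d_v$ for all $v$. It is *feasible* if

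$$F_a(t+\ell_a)-F_a(t)\le u_a\qquad\text{for all } a\in A \text{ and } t\ge 0 .$$

An arc with $\ell_a=0$ is therefore unconstrained.

> DYNAMIC TRANSSHIPMENT PROBLEM
>
> INPUT: A network as above, demands $d$, and a time $T$, with all numbers rational.
>
> QUESTION: Does some feasible flow over time with time horizon $T$ satisfy $d$?

The instance is *feasible* if the answer is yes. For $T=0$ this just means $d=0$, so we assume $T>0$.

### 2.1 Discretizations

Fix a positive integer $N$, and let $\delta:=T/N$ and $\sigma_a:=\lfloor\tau_a/\delta\rfloor$. We form a time-expanded network on the vertices $(v,k)$ with $v\in V$ and $0\le k<N$. It has two kinds of arcs:

- for each arc $a$ from $v$ to $w$ and each $0\le k<N-\sigma_a$, a *copy* $(a,k)$ from $(v,k)$ to $(w,k+\sigma_a)$;
- for each $v$ and each $0\le k<N-1$, a *holdover arc* from $(v,k)$ to $(v,k+1)$.

A source $v$ has supply $-d_v$ at $(v,0)$, and a sink $v$ has demand $d_v$ at $(v,N-1)$. The linear program $\mathrm{LP}_N$ asks for a static flow $x\ge0$ that meets these supplies and demands and satisfies

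$$\sum_{k=j}^{j+r-1}x(a,k)\;\le\; u_a\left\lceil\frac{r\delta}{\ell_a}\right\rceil \tag{1}$$

for every arc $a$ with $\ell_a>0$ and every run of $r$ consecutive copies of $a$. Its size is polynomial in $N$ and the input size.

**Lemma 1.** *If the instance is feasible, then so is $\mathrm{LP}_N$.*

*Proof.* Let $f$ solve the instance, and set $x(a,k):=F_a((k+1)\delta)-F_a(k\delta)$. Then (1) holds, because $\lceil r\delta/\ell_a\rceil$ windows cover an interval of length $r\delta$.

Let $b_v:=\max\{-d_v,0\}$ be the supply of $v$. Note that $F_a$ is constant from time $T-\tau_a\le(N-\sigma_a)\delta$ on. Hence the supply of $v$ plus the net inflow along copies into $(v,0),\dots,(v,k)$ is

$$h(v,k):=b_v+\sum_{a\in A_{\rm in}(v)}F_a\big((k+1-\sigma_a)\delta\big)-\sum_{a\in A_{\rm out}(v)}F_a\big((k+1)\delta\big).$$

Since $\sigma_a\delta\le\tau_a$, we have $h(v,k)\ge b_v+\mathrm{ex}_f(v,(k+1)\delta)$, with equality for $k=N-1$. The right-hand side is non-negative: the excess of a source decreases monotonically to $-b_v$, and no other excess is ever negative. Moreover, $h(v,N-1)=b_v+d_v$ is the demand at $(v,N-1)$. Sending $h(v,k)$ along the holdover arc out of $(v,k)$, for $k<N-1$, thus completes $x$ to a solution. $\square$

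### 2.2 Path Decompositions

A *route* is a sequence of copies $(a_1,k_1),\dots,(a_q,k_q)$ such that $a_1,\dots,a_q$ is a simple path in $G$ from a source to a sink and

$$k_{i+1}\ge k_i+\sigma_{a_i}\qquad\text{for } 1\le i<q. \tag{2}$$

In particular, $q\le n-1$.

**Lemma 2.** *From a solution $x$ of $\mathrm{LP}_N$ one can compute, in polynomial time, routes $P$ with weights $y_P>0$ such that*

(i) *the routes that start or end at a terminal $v$ have total weight $|d_v|$;*

(ii) *the routes that use a copy $(a,k)$ have total weight at most $x(a,k)$.*

*Proof.* A non-negative static flow can be written in polynomial time as a sum of flows on directed cycles and on directed paths from supply vertices to demand vertices [1, Theorem 3.5]. Apply this to $x$ and discard the cycles. The copies on each path satisfy (2) and form a source-to-sink walk in $G$. Delete closed subwalks until this walk is simple. This preserves its endpoints, and it preserves (2) because the indices $k_i$ never decrease along the walk. $\square$

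## 3 Approximation Scheme

We turn the routes into a flow over time by three adjustments. Each arc of a route gets one extra time step, which makes up for rounding its transit time down. Time is stretched by a factor $\lambda>1$. Finally, the weight of each route is spread over an interval of length $W$. Stretching alone protects arcs with long windows from the extra steps. Together with spreading, it also protects arcs with short windows.

Assume $0<\varepsilon\le1$ and put

$$\gamma:=\frac1{\lceil 3/\varepsilon\rceil},\qquad \lambda:=1+\gamma,\qquad W:=\gamma T,\qquad N:=\frac{2n}{\gamma^3}.$$

Then $\gamma\le1/3$ and $n\delta=\gamma^2W/2$. Take a solution of $\mathrm{LP}_N$ and the routes of Lemma 2. Let each route $P=(a_1,k_1),\dots,(a_q,k_q)$ send flow into $a_i$ at rate $y_P/W$ during $[t_i,t_i+W)$, where

$$t_i:=(\lambda k_i+i)\,\delta. \tag{3}$$

We call $t_i$ the *entry time* of $P$ at $a_i$. Let $g$ be the sum of these rates over all routes.

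**Lemma 3.** *The function $g$ is a flow over time with time horizon $(1+\varepsilon)T$ that satisfies $d$.*

*Proof.* By (2) and (3), $t_{i+1}-t_i\ge(\sigma_{a_i}+1)\delta\ge\tau_{a_i}$. So no route ever sends more into $a_{i+1}$ than it has delivered through $a_i$, and $g$ is a flow over time. As $k_i+\sigma_{a_i}<N$ and $i+1\le n$, the flow of a route has left $a_i$ by time

$$t_i+\tau_{a_i}+W\;\le\;(\lambda k_i+i+\sigma_{a_i}+1)\delta+W\;\le\;\lambda T+n\delta+W\;\le\;(1+3\gamma)T\;\le\;(1+\varepsilon)T.$$

By then every route has moved its whole weight from its source to its sink. Lemma 2(i) shows that $d$ is satisfied. $\square$

**Lemma 4.** *The flow $g$ is feasible for the original capacities $u$.*

*Proof.* Fix an arc $a$ with $\ell:=\ell_a>0$. For a closed interval $I$, let $Y(I)$ be the total weight of the routes whose entry time at $a$ lies in $I$. We claim that

$$Y(I)\;\le\; u_a\left\lceil\frac{|I|+n\delta}{\lambda\ell}\right\rceil . \tag{4}$$

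Let $(a,k)$ and $(a,k')$ be the first and the last copy of $a$ used by these routes, if there are any. The position of $a$ in a route lies between $1$ and $n-1$, so (3) gives $\lambda(k'-k)\delta\le|I|+(n-2)\delta$. Since $\lambda\le2$, the number $r=k'-k+1$ satisfies $\lambda r\delta\le|I|+n\delta$. Now (4) follows from Lemma 2(ii) and (1).

*Long windows: $\gamma\ell\ge n\delta$.* Here $\ell+n\delta\le\lambda\ell$, so (4) gives $Y(I)\le u_a$ whenever $|I|=\ell$. Each route spreads its weight uniformly over the delays $s\in[0,W)$ after its entry time. Therefore

$$\int_t^{t+\ell}g(a,\theta)\,d\theta=\frac1W\int_0^W Y\big([t-s,\;t-s+\ell]\big)\,ds\;\le\; u_a .$$

*Short windows: $\gamma\ell<n\delta$.* Here $\ell<\gamma W/2$, so $n\delta+\lambda\ell\le(\gamma+\lambda)\gamma W/2\le\gamma W$. Only routes with entry time in $[t-W,t]$ send flow into $a$ at time $t$. By (4) and $\lceil z\rceil\le z+1$,

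$$g(a,t)\;\le\;\frac{Y([t-W,t])}{W}\;\le\;\frac{u_a}{W}\cdot\frac{W+n\delta+\lambda\ell}{\lambda\ell}\;\le\;\frac{u_a}{W}\cdot\frac{\lambda W}{\lambda\ell}=\frac{u_a}{\ell}.$$

Hence at most $u_a$ units enter $a$ in any window of length $\ell$. $\square$

It remains to put the lemmas together.

**Theorem 1.** *Let a feasible instance of the* DYNAMIC TRANSSHIPMENT PROBLEM *(with storage at vertices allowed) and $\varepsilon>0$ be given. A flow over time that satisfies $d$, has time horizon $(1+\varepsilon)T$, and obeys the aggregate capacities $u$ can be computed in time polynomial in the input size and $\varepsilon^{-1}$.*

*Proof.* We may assume $\varepsilon\le1$. By Lemma 1, $\mathrm{LP}_N$ has a solution. Since $N=O(n/\varepsilon^3)$, we can find one in polynomial time. Lemma 2 and formula (3) then yield $g$ explicitly, as a step function with polynomially many steps on each arc. By Lemmas 3 and 4, it has the required properties. $\square$

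A flow that obeys $u$ also obeys $(1+\varepsilon)u$, so Theorem 1 contains [3, Theorem 1]. On an arbitrary instance, the algorithm either returns such a flow or finds that $\mathrm{LP}_N$ has no solution, which proves the instance infeasible.

Dressler and Skutella remark that the way in which [4] avoids capacity violations does not carry over to aggregate capacities. Indeed, extra time need not free any capacity. A single arc with $\ell_a\ge2T$ that must carry $u_a$ units needs its full capacity for every time horizon up to $2T$. Our argument is consistent with this, because it never has to repair an overload. The slack gained by stretching time is the longer window $\lambda\ell$ in (4).

## 4 Conclusion

The approximation scheme for aggregate arc capacities follows from one relaxation, one static path decomposition, and the schedule (3), and it needs no additional capacity. Like the proof in [3], ours relies on storage at vertices. We have not tried to optimize the number of time layers, and we leave open whether $O(|V|/\varepsilon^2)$ layers suffice when the capacities must be obeyed exactly.
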